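# On the Conditioning of Multi-Input Diagonal State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models (SSMs) are a standard layer for sequence modeling. Almost every SSM has an equivalent diagonal form, but that form can be exponentially ill-conditioned. The S4D model avoids this problem by approximating one special matrix, which leaves open what can be done in general. We determine the worst-case cost of approximate diagonalization, up to the exponent, when no states may be added. Every stable controllable SSM with $m$ inputs has a stable complex diagonal SSM of the same state size that reproduces all of its convolution kernels to relative $L^2$ error $\varepsilon$, with condition number at most $(m/\varepsilon)^C$. The constant $C$ is absolute, so the bound depends on neither the state size nor the timescales. Conversely, some SSMs with $m$ inputs require condition number at least $c\sqrt m$ at the same state size, even for a small fixed error. The upper bound is an existence result, proved with fixed point and variational arguments.

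## 1 Introduction

Deep state space models such as S4 [5] process long sequences with layers of linear dynamical systems. Restricting the state matrix to be diagonal makes these layers much simpler, both with one input per system (S4D [6]) and with many inputs sharing one state (S5 [12]).

Algebraically, the restriction costs almost nothing, because diagonalizable matrices are dense. Gu, Gupta, Goel and Ré [6] point out that this says little about numerical representation. Their remedy is to replace the HiPPO matrix by a normal matrix of the same size whose basis kernels approximate the original ones. This relies on the special structure of HiPPO.

We ask whether every SSM admits such a replacement, and how well conditioned it can be. For long-range modeling, a useful answer should not deteriorate as the memory gets longer.

- First, we show that every stable controllable SSM with $m$ inputs is $\varepsilon$-simulated by a diagonal SSM of the **same state size** with condition number at most $(m/\varepsilon)^C$ (Section 3). The error is measured over the infinite time horizon.
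- We reduce this statement to a perturbation problem for bounded analytic matrix functions, and solve it in three steps that each lose only a polynomial factor (Section 4).
- We construct a cascade of delay lines that forces condition number $c\sqrt m$ at constant accuracy (Section 5). Polynomial dependence on the **number of inputs** is therefore necessary.

## 2 Background

**Continuous State Space Models.** An SSM is the map $u\mapsto y$ given by
$$x'(t)=\mathbf Ax(t)+\mathbf Bu(t),\qquad y(t)=\mathbf Cx(t),$$
with $\mathbf A\in\mathbb C^{N\times N}$ and $\mathbf B\in\mathbb C^{N\times m}$. It convolves the input with $\mathbf Ce^{t\mathbf A}\mathbf B$. It is *stable* if all eigenvalues of $\mathbf A$ have negative real part. The rows of $e^{t\mathbf A}\mathbf B$ are its *basis kernels*, and they span the **kernel space**
$$\mathcal K(\mathbf A,\mathbf B)\subset L^2([0,\infty);\mathbb C^{1\times m}).$$
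The SSM is *controllable* if this space has dimension $N$. Uncontrollable states can be discarded.

**Approximate Diagonalization.** Davies [3] asked how well a matrix can be approximated by one with well-conditioned eigenvectors. Banks et al. [1] obtained condition number $O(N^{3/2}/\delta)$ after a perturbation of size $\delta\|\mathbf A\|$, and Colbrook [2] gave a deterministic algorithm with polynomial bounds. Yu et al. [14] applied this approach to SSMs. These bounds grow with $N$. They also depend on the timescales, since preserving a long kernel requires a small $\delta$.

**Model Spaces.** Let $H^2$ be the $\mathbb C^m$-valued Hardy space of the upper half-plane. The map
$$k\mapsto(2\pi)^{-1/2}\int_0^\infty k(t)^*e^{izt}\,dt$$
is a conjugate-linear isometry onto $H^2$. By the Beurling–Lax theorem, it identifies the $N$-dimensional kernel spaces with the *model spaces* $(\Theta H^2)^\perp$, where $\Theta$ is a rational $m\times m$ inner function of degree $N$ [11]. Here *inner* means analytic, contractive, and unitary on the boundary.

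A normalized basis kernel of a diagonal SSM with eigenvalue $\lambda$ becomes $k_wv$, where $v$ is a unit vector, $w=-i\lambda$, and
$$k_w(z)=\sqrt{\frac{\operatorname{Im}w}{\pi}}\,\frac{i}{z-\bar w},\qquad \langle f,k_wv\rangle=\sqrt{4\pi\operatorname{Im}w}\;v^*f(w).$$
Liu et al. [9] use this correspondence to study ill-conditioning in trained diagonal SSMs.

For $m=1$, our problem is related to the question of Garnett and Jones on approximating inner functions by interpolating Blaschke products. The closest work there is by Hjelle and Nicolau [7], who approximate the modulus, and by Nicolau and Suárez [10]. We approximate model spaces, and make no claim about that question.

## 3 Conditioning of Diagonal State Spaces

### 3.1 Simulation and Condition Number

A stable diagonal SSM $(\boldsymbol\Lambda,\widetilde{\mathbf B})$ **$\varepsilon$-simulates** $(\mathbf A,\mathbf B)$ if every $k\in\mathcal K(\mathbf A,\mathbf B)$ lies within $\varepsilon\|k\|_2$ of $\mathcal K(\boldsymbol\Lambda,\widetilde{\mathbf B})$. When the two spaces have equal dimension and $\varepsilon<1$, this relation is symmetric.

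Orthogonal projection then gives one matrix $\mathbf V$ that converts every readout $\mathbf C$ into a readout $\mathbf C\mathbf V$ with
$$\sup_t\|y(t)-\tilde y(t)\|\le\varepsilon\gamma\|u\|_2,$$
where $\gamma$ is the $L^2\to L^\infty$ gain of the original system.

Let $\varphi_n$ be the basis kernels of the diagonal SSM, scaled to unit norm. Its **condition number** $\kappa$ is the condition number of the map $\alpha\mapsto\sum_n\alpha_n\varphi_n$. It measures how much cancellation between modes a kernel can require. Also, $\kappa^2$ is the condition number of the least-squares problem for the readout under white-noise input.

### 3.2 Main Results

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. Every stable controllable SSM with $N$ states and $m$ inputs is $\varepsilon$-simulated by a stable complex diagonal SSM with $N$ states and*
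$$\kappa\le(m/\varepsilon)^C.$$

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ with the following property. For every $m\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is a stable controllable SSM with $m$ inputs such that every diagonal SSM of the same state size that $\varepsilon$-simulates it has*
$$\kappa\ge c\max\left\{\sqrt m,\ \frac1{\varepsilon\sqrt{\log(1/\varepsilon)}}\right\}.$$

For $\varepsilon\le\varepsilon_0$, the worst case over all state sizes therefore lies between $c(m/\varepsilon)^{1/4}$ and $(m/\varepsilon)^C$.

### 3.3 Comparison of Shared and Separate States

Every entry of $e^{t\mathbf A}\mathbf B$ solves the scalar differential equation given by the characteristic polynomial of $\mathbf A$. Its solutions form an $N$-dimensional single-input kernel space. Applying Theorem 1 to this space, with one copy per input, removes the dependence on $m$ at the cost of more states.

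| Diagonal layout | States | Worst-case condition number |
|---|---|---|
| One SSM per input, as in S4D | $mN$ | at most $\varepsilon^{-C}$ |
| Shared state, as in S5 | $N$ | $(m/\varepsilon)^{\Theta(1)}$ |

## 4 Construction of Diagonal State Matrices

Let $\Theta$ be the inner function of the given SSM. We look for a bounded analytic $Y$ close to $\Theta$ whose inverse has well-behaved poles.

**Notation.** Write $s_k(M)$ for the $k$-th *smallest* singular value of $M$, with $s_k=\infty$ for $k>m$. A half-open dyadic interval $I$ has the *tile* $Q_I=\bar I\times[|I|/2,|I|]$. Nonnegative weights $t_I$ have the *Carleson norm*
$$\|t\|_*=\sup_I\frac1{|I|}\sum_{J\subseteq I}t_J|J|.$$
The norm of a family of intervals is that of its indicator. Define the exceptional families
$$\mathcal E_k(Y,\delta)=\Big\{I:\min_{Q_I}s_k(Y)<\delta\Big\}.$$

Fix a power of two $T\in[C_0m/\varepsilon,\,2C_0m/\varepsilon)$, where $C_0$ is a sufficiently large absolute constant. The set $\Omega=\{s_1(\Theta)\le1/2\}$ is compact in the open half-plane. After a real affine change of variable, we may assume $\Omega\subset(0,1)\times(0,1)$. If $\|Y-\Theta\|_\infty\le1/4$ and $\delta\le1/4$, every tile of $\mathcal E_k(Y,\delta)$ meets $\Omega$, so this family is finite.

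**From Poles to Modes.** The poles of $Y^{-1}$ give the eigenvalues of the diagonal SSM, and their residues give its input matrix.

**Proposition 3.** *Let $Y$ be analytic with $\|Y-\Theta\|_\infty\le1/4$. Suppose that $Y^{-1}$ has only simple poles $w$, with residues of norm at most $L\operatorname{Im}w$. Suppose that the numbers of poles in the tiles have Carleson norm at most $\Gamma$. Then $(YH^2)^\perp$ is the kernel space of a stable diagonal SSM with $N$ states and $\kappa\le C\Gamma L$. It simulates the given SSM with error at most $2\|Y-\Theta\|_\infty$.*

**Removing Large Kernels.** The main obstacle is that $\Theta$ may be nearly singular across arbitrarily many scales. Local repairs at different scales add up, and damping them to keep the sum bounded creates new singular regions. We resolve this circularity by choosing the repair locations as a Brouwer fixed point.

In the first step, the repairs are random matrices and the damping is scalar. Scalar damping can bring back a few small singular values, but not a thousand of them.

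**Proposition 4.** *There are $\delta_1\in[T^{-C},1/4]$ and an analytic $Y_1$, continuous up to the real line, with $\|Y_1-\Theta\|_\infty\le1/T$ and $\|\mathcal E_{1000}(Y_1,\delta_1)\|_*\le T^C$.*

**Removing the Remaining Kernels.** Repairs made by exact interpolation cannot be undone, but their cost is exponential in the Carleson norm of the nodes. We therefore split the half-plane into regions where $Y_1$ is almost constant. Outside the exceptional family, each region has boundedly many small singular values, which bounds that norm by an absolute constant.

**Proposition 5.** *There are $\delta_2\in[T^{-C},1/4]$ and an analytic $Y_2$ with $\|Y_2-Y_1\|_\infty\le1/T$ and $\|\mathcal E_1(Y_2,\delta_2)\|_*\le T^C$.*

**Regularizing the Poles.** Further small perturbations now create poles only on a fixed family of tiles. On these tiles we maximize a penalized integral of $\log|\det Y|$.

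**Proposition 6.** *There is an analytic $Y_3$ with $\|Y_3-Y_2\|_\infty\le1/T$ that satisfies the hypotheses of Proposition 3 with $L,\Gamma\le T^C$.*

Theorem 1 follows by applying Proposition 3 to $Y_3$, since $6/T\le\varepsilon$. The proofs are in Appendix A.

## 5 Limitations of Diagonal SSMs

The hard instance for Theorem 2 passes one input through a sequence of all-pass filters, from the longest memory to the shortest. A new input is mixed in after each filter.

Let $n=m-1\ge1$. In the variable $z$ of the unit disc, set
$$b_j(z)=\frac{z^{d_j}+1/4}{1+z^{d_j}/4},\qquad d_j=100^{\,n-j}.$$
Define $\Xi(z):(u_0,\dots,u_n)\mapsto(y_1,\dots,y_n,q_n)$ by
$$q_0=u_0,\qquad q_j=\frac{b_jq_{j-1}+u_j}{\sqrt2},\qquad y_j=\frac{b_jq_{j-1}-u_j}{\sqrt2}.\tag{1}$$
Each stage preserves energy when $|z|=1$, so $\Theta=\Xi^\top$ is inner.

Any mode that is close to this kernel space has a fixed fraction of its weight on the input $u_0$. A simulation needs modes at about $m$ different timescales, and these modes overlap on that one input. Appendix A.6 shows that this forces a Gram eigenvalue of order at least $m$. The example is inspired by Treil's lower bounds for the matrix corona problem [13].

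## 6 Conclusion

Diagonal SSMs approximate all stable SSMs without extra states, with a condition number bounded independently of the state size and the memory length. Its worst case is polynomial in the number of inputs and the inverse accuracy.

The construction is not an efficient algorithm, and its exponent is large. It uses complex parameters without enforcing conjugate symmetry, and it controls kernels in $L^2$ rather than transfer functions uniformly. The hard instance has state size exponential in $m$. The sharp exponents, and the tradeoff between $N$ and $mN$ states, are not determined here.

## A Method Details

### A.1 Preliminary Lemmas

All intervals are dyadic. An interval $I$ has midpoint $x_I$ and parent $I^+$. Let $z_I$ be the center of $Q_I$, and let $Q_I^*$ be the closed $|I|/4$-neighborhood of $Q_I$. Let $\Delta_I$ be the disc of radius $|I|/4$ about $z_I$, and write $\langle v\rangle_I$ for the mean of $v$ over $\Delta_I$.

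A *tree* is a finite family of subintervals of a root that contains every interval between a member and the root. A *forest* is a finite union of trees with disjoint roots.

We use three classical facts [4, Chapters II, VI, VII].

- **(F1) Embedding.** If the numbers of points $w$ in the tiles have Carleson norm at most $\Gamma$, then $\sum_w\operatorname{Im}w\,\|f(w)\|^2\le C\Gamma\|f\|^2$ for $f\in H^2$.
- **(F2) Interpolation.** If $\|\mathcal F\|_*\le\Gamma$, any values of modulus at most $1$ at the points $z_I$, $I\in\mathcal F$, are attained by an analytic function bounded by a constant depending only on $\Gamma$.
- **(F3) Littlewood–Paley estimate.** For scalar analytic $f$ with $|f|\le1$, the measure $|f'|^2y\,dx\,dy$ has Carleson norm at most $C$. Hence, if $\|Y\|_\infty\le2$, the oscillations $o_I=\operatorname{diam}Y(Q_I^*)$ satisfy $\|o^2\|_*\le Cm^2$.

The first lemma is a form of Jones's damping construction [8]. Put
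$$p_I(z)=\frac{i|I|}{z-x_I+i|I|},\qquad\text{so that}\qquad \operatorname{Re}p_I=\Big(1+\frac{\operatorname{Im}z}{|I|}\Big)|p_I|^2.$$

**Lemma A.1.** *Let $t_I\in[0,1]$ be finitely supported, with $\|t\|_*\le\Gamma$ and $\Gamma\ge5$. Define*
$$F_I=p_I^4\exp\Big(-\Gamma^{-1}\sum_{|J|<|I|}t_Jp_J\Big).$$
*Then $|F_I|\le|p_I|^4$, and at every $z=x+iy$,*
$$\sum_It_I|F_I(z)|\le2\Gamma,\qquad\sum_{|J|\le2y}t_J\operatorname{Re}p_J(z)\le C\Gamma.\tag{2}$$

*Proof.* The sum of $\operatorname{Re}p_I$ over all intervals of one length is at most $\pi+1$. So $\rho_k=\Gamma^{-1}\sum_{|I|=2^{-k}}t_I\operatorname{Re}p_I$ lies in $[0,1]$. The first sum is at most $\Gamma\sum_k\rho_k\exp(-\sum_{l>k}\rho_l)$. This telescopes after using $\rho_k\le2(1-e^{-\rho_k})$.

For the second sum, use $\operatorname{Re}p_J\le3|J|y/((x-x_J)^2+y^2)$. Group the intervals by their ancestors of length in $[2y,4y)$. Each group has $\sum t_J|J|\le4\Gamma y$. ∎

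**Lemma A.2.** *Let $v$ be continuous and subharmonic. Suppose its values on the sets $Q_J^*$ of a tree $\mathcal T$ lie in an interval of length $V$. Then for $I\in\mathcal T$,*
$$\sum_{J\in\mathcal T,\,J\subsetneq I}|\langle v\rangle_J-\langle v\rangle_{J^+}|^2|J|\le CV^2|I|.$$

*Proof.* We may assume that $I$ is the root and that $0\le v\le V$ on these sets. Choose a smooth $\chi\ge0$ equal to $1$ on the tiles of $\mathcal T$, supported inside $\bigcup Q_J^*$, with $k$-th derivatives $O(y^{-k})$ for $k\le2$. The inequality $\nabla^2(v^2)\ge2|\nabla v|^2$ holds there in the sense of distributions, so
$$2\int y\chi|\nabla v|^2\le V^2\int|\nabla^2(y\chi)|.$$

The last integrand is supported on tiles $Q_P$, $P\notin\mathcal T$, that touch a tile of $\mathcal T$. Each contributes $O(|P|)$. Those with $P\not\subseteq I$ have total length $O(|I|)$. Each of the others lies in a maximal subinterval of $I$ outside $\mathcal T$ and shares an endpoint with it, so their total length is at most $4|I|$. Poincaré's inequality on $Q_J\cup Q_{J^+}$ finishes the proof. ∎

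**Lemma A.3.** *Let $Y$ be analytic with $\|Y\|_\infty\le2$, and let $\rho\ge2$. Suppose each $I\in\mathcal F$ contains a $J$ with $|J|\ge|I|/\rho$ such that $\|Y(z)-Y(z')\|\ge\delta$ for some $z\in Q_I$ and $z'\in Q_J$. Then $\|\mathcal F\|_*\le Cm^2\rho^4/\delta^2$.*

*Proof.* Some $P$ between $J$ and $I$ has $o_P\ge\delta/\rho$. It satisfies $|I|\le\rho|P|$ and arises from at most $\rho$ intervals $I$. Apply (F3). ∎

The next lemma chooses the repair locations. Fix a power of two $R\ge2$. A **site** is an interval $S\subset[0,1)$ of length $R^{-k}$, $k\ge1$, that shares its left endpoint with its ancestor of length $R|S|$. In the applications, $t_S$ is the strength of the repair at $S$, and $\beta_I$ measures how singular the resulting function is on $\Delta_I$.

**Lemma A.4.** *Let $\mathcal T$ be a forest in $[0,1)$ with set of sites $\mathcal S$. Let $\Gamma\ge1$ and $\Gamma'=11R^2\Gamma$. For $I\in\mathcal T$, let $\beta_I$ be a continuous real function on $\{t\in[0,1]^{\mathcal S}:\|t\|_*\le\Gamma'\}$. Assume that for every such $t$:*

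*(a) for each $I\in\mathcal T$, we have $\sum_{J\in\mathcal T,\,J\subsetneq I}|\beta_J-\beta_{J^+}|^2|J|\le\Gamma|I|$;*

*(b) if $t_S=1$, then $\beta_J\le0$ for some $J\in\mathcal T$ with $J\subseteq S$ and $|J|>|S|/R$.*

*Then some such $t$ has the following property. If all subintervals of $I$ of length at least $|I|/R^3$ belong to $\mathcal T$, then $I$ contains a $J\in\mathcal T$ with $|J|\ge|I|/R^4$ and $\beta_J(t)<2$.*

*Proof.* The *successor* of a site $S$ is its leftmost subinterval of length $|S|/R$. Partition $\mathcal S$ into maximal chains of successors $S_0\supset\dots\supset S_n$, and call $S_0$ the *head*. The *spine* of a chain consists of all intervals between $S_0$ and $S_n$. Different spines have no interval in common.

Write $[x]=\min(1,\max(0,x))$. Give each head $H$ a parameter $a_H\in[0,1]$, and on its chain set
$$t_{S_i}=[(n+1)a_H-(n-i)].$$
The sites thus turn on one at a time, starting with the smallest. Consider the map
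$$a_H\longmapsto[\beta_H(t)-1]\cdot[\Gamma'-\|t\|_*],$$
defined to be zero when $\|t\|_*\ge\Gamma'$. It is a continuous self-map of a cube, so it has a fixed point. There $\|t\|_*<\Gamma'$, since otherwise $t=0$. Also, $a_H>0$ implies $\beta_H>1$.

We bound $\sum_{S\subseteq I}t_S|S|$ at this fixed point. It suffices to consider $I\in\mathcal T$. There are three kinds of chains.

*Chains with head strictly containing $I$.* Such a chain contributes only if its spine includes $I$. At most one does, and it contributes at most $2|I|$.

*Chains with no site of weight one.* Only the last site contributes. The successors of distinct last sites are disjoint, because they lie outside $\mathcal T$. These chains contribute at most $R|I|$.

*The remaining chains.* Let $H\subseteq I$ be the head and $S$ the largest site of weight one. The chain contributes at most $2R|S|$. Take $J\subseteq S$ from (b). Since $\beta_H-\beta_J>1$, Cauchy–Schwarz gives
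$$\frac{|S|}R<|J|\le2\sum_{J\subseteq P\subsetneq H}|\beta_P-\beta_{P^+}|^2|P|.$$
An interval $P$ occurs in at most two of these sums. It can occur once on a spine, and once below the unique possible site $S\supseteq P$ with $|P|>|S|/R$. By (a), these chains contribute at most $8R^2\Gamma|I|$.

Thus $\|t\|_*\le10R^2\Gamma\le\Gamma'-1$, and so $a_H=[\beta_H-1]$. For every head, either $\beta_H<2$, or $t_H=1$ and (b) applies.

Finally, let $I$ be as in the statement. Choose $I'\subseteq I$ whose length is a power of $R$ and at least $|I|/R$. Its second subinterval of length $|I'|/R$ is not a site. The leftmost subinterval of that one, of length $|I'|/R^2$, is therefore a head. ∎

The letters $\sigma$ and $\eta$ are defined separately in each subsection below.

### A.2 Proof of Proposition 3

Put $h=Y-\Theta$. Multiplication by $\Theta+sh$ is bounded below on $H^2$ for $0\le s\le1$. Its Fredholm index is therefore constant, so $(YH^2)^\perp$ has dimension $N$. If $k\perp\Theta H^2$, then
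$$|\langle k,Yf\rangle|=|\langle k,hf\rangle|\le2\|h\|_\infty\|k\|\|Yf\|.$$
This proves the error bound.

Let $R_w$ be the residue of $Y^{-1}$ at $w$. Since $Y^{-1}$ is bounded outside $\Omega$, we have $f\in YH^2$ exactly when $R_wf(w)=0$ for all $w$. Choose an orthonormal basis $v_{w,i}$ of $(\ker R_w)^\perp$. The modes $k_wv_{w,i}$ then span $(YH^2)^\perp$. By (F1) and duality,
$$\Big\|\sum\alpha_{w,i}k_wv_{w,i}\Big\|\le C\sqrt\Gamma\,\|\alpha\|.$$

Expanding $YY^{-1}=Y^{-1}Y=\mathrm{Id}$ at $w$ gives $Y(w)R_w=R_wY(w)=0$ and $R_wY'(w)R_w=R_w$. It follows that the functions
$$g_{w,i}(z)=\frac{Y(z)R_wv_{w,i}}{\sqrt{4\pi\operatorname{Im}w}\,(z-w)}$$
belong to $H^2$ and are biorthogonal to the modes. In particular, there are exactly $N$ modes.

On the real line, $1/(x-w)$ is a constant multiple of $\overline{k_w(x)}$. So (F1) and $\|Y\|_\infty\le2$ give $\|\sum\alpha_{w,i}g_{w,i}\|\le CL\sqrt\Gamma\|\alpha\|$. Pairing the two sums yields
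$$\Big\|\sum\alpha_{w,i}k_wv_{w,i}\Big\|\ge\frac{\|\alpha\|}{CL\sqrt\Gamma}.\qquad∎$$

### A.3 Proof of Proposition 4

If $m<1000$, take $Y_1=\Theta$. Otherwise set
$$D=T^4,\quad R=T^{24},\quad\Gamma=T^3,\quad\Gamma'=11R^2\Gamma,\quad\sigma=T^{-54},\quad\eta=T^{-62}.$$

**A small-ball estimate.** Let $G$ have independent complex Gaussian entries of variance $s^2$, and let $M$ be fixed. Then
$$\Pr\{s_k(M+G)\le r\}\le(mr/s)^{2k}.\tag{3}$$
Indeed, on this event there is a $k$-dimensional subspace on which $M+G$ has norm at most $r$. By choosing a minor of maximal modulus, we obtain a basis matrix for it with an identity block and all entries of modulus at most one. Hence some $k$ columns of $M+G$ each lie within $r\sqrt m$ of the span of the other $m-k$ columns. Conditionally on those other columns, this has probability at most $(mr^2/s^2)^k$. There are at most $m^k$ choices of columns.

**The repair at one site.** For a site $S$, let $\Delta(S)$ be the union of the $D$ discs $\Delta_J$ with $J\subset S$ and $|J|=|S|/D$. Fix a small absolute $c_0>0$. We claim there is a function
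$$\Phi_S(z)=\sum_{d=0}^{D-1}G_de^{2\pi idz/|S|},\qquad\sum_d\|G_d\|\le1,$$
with the following property. For each matrix $H$ with $\|H\|\le1$, all but a fraction $1/m$ of the points $z\in\Delta(S)$ satisfy
$$s_{200}\big(\Theta(z)+\alpha H+\alpha'\sigma\Phi_S(z)\big)>2\eta\quad\text{whenever }|\alpha|\le1,\ c_0\le|\alpha'|\le1.\tag{4}$$

Take all entries of the $G_d$ to be independent complex Gaussians of variance $T^{-10}$. Then $\mathbb E\sum\|G_d\|\le m/T$, so the norm condition holds with probability at least $1/2$.

Choose $\eta$-nets in the allowed sets of $H$, $\alpha$ and $\alpha'$. They contain at most $(3/\eta)^{2m^2}$ matrices and at most $T^{250}$ scalar pairs. Fix $H$ in its net. Call $z$ *bad* if the singular value in (4) is at most $5\eta$ for some pair in the net.

Fix $z$ in the first disc, and consider the points $z+j|S|/D$ for $0\le j<D$. The values of $\Phi_S$ there are the discrete Fourier transform of the matrices $G_de^{2\pi idz/|S|}$, and $|e^{2\pi idz/|S|}|\ge e^{-2\pi}$. Their joint covariance therefore dominates $e^{-4\pi}T^{-10}\mathrm{Id}$. We may write them as independent Gaussian matrices of this variance plus an independent remainder.

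Condition on the remainder. The $D$ points are then bad independently. By (3), each is bad with probability at most
$$T^{250}(Cm/T^3)^{400}\le T^{-150}.$$
The number $n(z)$ of bad points thus satisfies $\mathbb Ee^{n(z)}\le2$. The bad fraction $f$ of $\Delta(S)$ is the mean of $n(z)/D$. Jensen's inequality gives $\mathbb Ee^{Df}\le2$, so $\Pr\{f>1/m\}\le2e^{-T^3}$.

The union bound over $H$ is less than $1/2$. When the norm condition holds, passing from the nets to all parameters costs at most $3\eta$. This proves the claim.

**Combining the repairs.** Let $\mathcal T$ consist of the intervals in $[0,1)$ of length greater than $R^{-k_0}$. Choose $k_0$ so large that the conclusion of Lemma A.4 covers every tile meeting $\Omega$. For weights on the sites with $\|t\|_*\le\Gamma'$, take $F_S$ from Lemma A.1 with parameter $\Gamma'$, and put
$$Y_t=\Theta+\sigma\sum_St_SF_S\Phi_S.$$
Then $\|Y_t-\Theta\|_\infty\le2\sigma\Gamma'\le1/T$.

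Put $Z_k=\Gamma'^{-1}\sum_{|S|=R^{-k}}t_Sp_S$. Let $H_k$ be the perturbation obtained by setting the weights of all sites shorter than $R^{-k}$ to zero. Then $H_0=0$ and
$$H_k=e^{-Z_k}H_{k-1}+\sigma\sum_{|S|=R^{-k}}t_Sp_S^4\Phi_S.$$
We have $\|H_k\|_\infty\le2\sigma\Gamma'$ and $|Z_k'|\le CR^k/\Gamma'$. Differentiating the recursion and summing over levels gives $\|H_k'\|_\infty\le C\sigma DR^k$.

Suppose $t_S=1$, $|S|=R^{-k}$ and $z\in\Delta(S)$. We estimate each part of $Y_t(z)-\Theta(z)$.

- The longer sites contribute $\alpha H_{k-1}(z)$, where $\alpha=\exp(-\sum_{l\ge k}Z_l(z))$ has modulus at most one. Replacing $H_{k-1}(z)$ by the constant $H=H_{k-1}(z_S)$ costs $C\sigma D/R$.
- The site $S$ contributes $\alpha'\sigma\Phi_S(z)$ with $\alpha'=F_S(z)$. By (2), we have $c_0\le|\alpha'|\le1$ for an absolute $c_0$.
- The other sites of the same length contribute at most $C\sigma R^{-4}$.
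- A shorter site $P$ has $|p_P(z)|^4\le(2D/R)^3\operatorname{Re}p_P(z)$. By (2), the shorter sites contribute at most $C\sigma\Gamma'(D/R)^3$.

The errors total at most $C\sigma T^{-9}\le\eta$. By (4), we have $s_{200}(Y_t)>\eta$ on all but a fraction $1/m$ of $\Delta(S)$. The same then holds on one of its discs.

**The fixed point.** The function $v_r=\log\det(Y_t^*Y_t+r^2)$ is subharmonic. Indeed, the Cauchy–Binet formula writes the determinant as a sum of squared moduli of analytic functions. Put $\theta=\eta/T$ and
$$\beta_J(t)=\langle v_{2\theta}-v_\theta\rangle_J-402.$$
Both $v_{2\theta}$ and $v_\theta$ have range of length $O(m\log T)$. Lemma A.2 therefore gives condition (a) of Lemma A.4.

A singular value $s$ contributes $\log\frac{s^2+4\theta^2}{s^2+\theta^2}$ to $v_{2\theta}-v_\theta$. This quantity lies in $(0,2)$, is at most $3/T^2$ for $s>\eta$, and exceeds $1/2$ for $s\le\theta$. Hence $v_{2\theta}-v_\theta$ is at most $2m$ everywhere, and at most $400$ where $s_{200}>\eta$. This proves (b).

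Let $Y_1$ be the function $Y_t$ supplied by Lemma A.4. If $\beta_J<2$, then at some point of $\Delta_J$ fewer than $808$ singular values are at most $\theta$. So each $I\in\mathcal E_{1000}(Y_1,\theta/2)$ contains a $J$ with $|J|\ge|I|/R^4$ whose tile has a point with $s_{1000}(Y_1)>\theta$. Lemma A.3 finishes the proof with $\delta_1=\theta/2$. ∎

### A.4 Proof of Proposition 5

Set $\eta=\delta_1/2$ and $\tau=\eta/(10m)$. Let $W=\lceil C_1\log T\rceil$, where the absolute constant $C_1$ is chosen at the end. We begin with a stopping-time decomposition of the kind used in the corona theorem [4, Chapter VIII].

**Rough intervals.** Let $f_I$ be the mean of the boundary values of $Y_1$ on $I$. Call $I$ *rough* if $\sup_{Q_I^*}\|Y_1-f_I\|>\tau$. Cauchy's theorem on the square $I\times[0,|I|]$ gives
$$\|f_I-Y_1(z_I)\|\le C\sum_P\frac{|P|}{|I|}o_P,$$
where $P$ ranges over the subintervals of $I$ that share an endpoint with it. By Cauchy–Schwarz,
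$$\|f_I-Y_1(z_I)\|^2|I|\le C\sum_P(|P|/|I|)^{1/2}o_P^2|P|.$$
Sum over $I$ and apply (F3). The rough intervals have Carleson norm at most $Cm^2/\tau^2$.

**Generations.** Choose $\ell_0>0$ such that $|I|\ge8\ell_0$ whenever $Q_I$ meets $\Omega$. We now use only subintervals of $[0,1)$ of length at least $\ell_0$. Start with $\mathcal J_0=\{[0,1)\}$. Given $\mathcal J_j$, make the following definitions.

- The *roots of generation $j$* are the maximal $I\subset J$, $J\in\mathcal J_j$, with $\operatorname{dist}(I,\mathbb R\setminus J)\ge W|I|$.
- The family $\mathcal J_{j+1}$ consists of the maximal subintervals $P$ of these roots $I$ that are rough or satisfy $\|f_P-f_I\|>\tau$.
- The forest $\mathcal T_j$ consists of the subintervals of these roots that lie in no member of $\mathcal J_{j+1}$.

The process terminates. If $P$ belongs to the tree with root $I$, then $\|Y_1-f_I\|\le2\tau$ on $Q_P^*$.

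The family $\bigcup_j\mathcal J_j$ has Carleson norm at most $\Gamma_2=Cm^2/\tau^2$, independently of $W$. The rough members have already been counted. For the other members $P\in\mathcal J_{j+1}$ under a root $I$ of generation $j$,
$$\tau^2\sum|P|\le\sum|P|\,\|f_P-f_I\|_F^2.$$
The right side is at most the sum of the squared Haar coefficients of $Y_1$ over the tree of $I$. Different trees share no interval, so Bessel's inequality bounds the contribution of all roots inside a test interval $P_0$ by $4m|P_0|/\tau^2$. The remaining members inside $P_0$ are disjoint. This proves the bound.

An interval $P$ in none of the forests lies in some $J\in\bigcup_j\mathcal J_j$ with $\operatorname{dist}(P,\mathbb R\setminus J)<W|P|$. For one $J$, such intervals have total length at most $CW|J|$. If $P\subseteq P_0\subseteq J$, the distance inequality also holds with $P_0$ in place of $J$. Hence the intervals in no forest have Carleson norm at most $CW\Gamma_2$.

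**Separating the generations.** We construct scalar analytic functions $\Psi_j$ with $\sum_j|\Psi_j|\le2\Gamma_2$ everywhere, such that
$$|\Psi_j|\ge c,\qquad\sum_{i>j}|\Psi_i|\le2e^{-cW}\qquad\text{on the tiles of }\mathcal T_j.\tag{5}$$

Let $U_j$ be the union of the members of $\mathcal J_j$, and let $b_J(z)=(z-z_J)/(z-\bar z_J)$. Let $X_j$ be $\prod_{J\in\mathcal J_j}b_J^W$ times the outer function of modulus $1$ on $U_j$ and $e^{-W}$ elsewhere. Let $O_j$ be the outer function of modulus $e^{-1/\Gamma_2}$ on $U_j$ and $1$ elsewhere. Set
$$\Psi_j=\prod_{i\le j}X_i\prod_{i>j}O_i.$$
On $U_n\setminus U_{n+1}$, with $U_{-1}=\mathbb R$, the modulus of $\Psi_j$ is $e^{-(n-j)/\Gamma_2}$ for $j\le n$ and $e^{-W(j-n)}$ for $j>n$. So $\sum_j|\Psi_j|\le2\Gamma_2$ on the boundary, and hence inside.

Fix $z\in Q_P$ with $P\in\mathcal T_j$, and let $\omega$ be harmonic measure at $z$. If $i>j$, every member of $\mathcal J_i$ that meets $P$ is contained in $P$. Such a member $J$ has $-\log|b_J(z)|\ge c|J|/|P|$. Thus
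$$-\log|X_i(z)|\ge cW\frac{|P\cap U_i|+|P\setminus U_i|}{|P|}=cW.$$
This proves the second part of (5).

If $i\le j$, let $J_i\in\mathcal J_i$ contain $P$. The definition of the roots gives $\operatorname{dist}(P,\mathbb R\setminus J_i)\ge W^{j-i+1}|P|$. Therefore both $\omega(\mathbb R\setminus J_i)$ and $1-|b_{J_i}(z)|^2$ are at most $CW^{i-j-1}$. Every other $J\in\mathcal J_i$ lies outside $J_i$ and satisfies $1-|b_J(z)|^2\le C\omega(J)$. Hence $-\log|X_i(z)|\le CW^{i-j}$, and these terms have bounded sum.

Finally, each root of generation $j+1$ either lies in $P$ or is separated from $P$ by at least its own length. The Poisson kernel at $z$ is therefore constant on it up to an absolute factor. The Carleson bound for $\bigcup_i\mathcal J_i$ now gives $\sum_{i>j}\omega(U_i)\le C\Gamma_2$, so $\prod_{i>j}|O_i(z)|\ge c$. This proves (5).

**Repairing one generation.** Starting with $Y^{(-1)}=Y_1$, we define
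$$Y^{(j)}=Y^{(j-1)}+\Psi_jg_j,\qquad\|g_j\|_\infty\le\frac{\tau}{2\Gamma_2}.\tag{6}$$
All these functions are within $\tau$ of $Y_1$.

Discard from $\mathcal T_j$ the trees whose roots $I$ have $s_{1000}(f_I)<\eta$. All their intervals belong to $\mathcal E_{1000}(Y_1,\delta_1)$. Put
$$\sigma=\frac{\tau}{T\Gamma_2},\qquad V=1000\log(2/\sigma).$$
For a remaining tree with root $I$, and any candidate $Y$ of the form (6), define the subharmonic function
$$v=\log|\det Y|-\sum_i\log\max\{s_i(f_I),\eta\}.$$
On the sets $Q_P^*$ of this tree we have $\|Y-f_I\|\le\eta/(3m)$. At most $999$ singular values of $f_I$ are below $\eta$. Comparing singular values one by one gives, on these sets,
$$v\le1,\qquad v\le1+\log\frac{s_1(Y)}\eta,\qquad s_1(Y)\ge\sigma\ \Longrightarrow\ v\ge-V.\tag{7}$$

Define
$$\beta_P=-V^{-1}\langle\max(v,-3V)\rangle_P-1.$$
By Lemma A.2, condition (a) of Lemma A.4 holds with an *absolute* constant $\Gamma$. We use that lemma with $R=2$, so $\Gamma'$ is absolute as well.

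For each site $S$, the singular value decomposition gives a matrix $E_S$ with $\|E_S\|\le\sigma$ and $s_1(Y^{(j-1)}(z_S)+E_S)\ge\sigma$. We need a continuous family $t\mapsto g_t$ such that
$$t_S=1\ \Longrightarrow\ \Psi_j(z_S)g_t(z_S)=E_S.\tag{8}$$
For a fixed $t^0$ with $\|t^0\|_*\le\Gamma'$, the sites with $t_S^0\ge1/2$ have Carleson norm at most $2\Gamma'$. By (5) and (F2), applied entrywise, one function of norm at most $Cm\sigma$ takes the required values at all of them. It satisfies (8) for all $t$ near $t^0$. A partition of unity in $t$ gives the family, with $\|g_t\|_\infty\le Cm\sigma\le\tau/(2\Gamma_2)$.

If $t_S=1$, then (7), (8) and the sub-mean inequality give $\beta_S\le0$. So Lemma A.4 applies, and we let $g_j$ be the resulting $g_t$. If $\beta_J<2$, then $v>-3V$ somewhere in $Q_J$. By (7), at that point
$$s_1(Y^{(j)})\ge\eta e^{-3V-1}=:4\delta_2.$$

**Conclusion.** The number $\delta_2$ is at least $T^{-C}$ and does not depend on $W$. Choose $C_1$ so that $2e^{-cW}\le\delta_2$, and let $Y_2$ be the last function in (6). By (5), we still have $s_1(Y_2)\ge3\delta_2$ at all the points just found.

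Each $I\in\mathcal E_1(Y_2,\delta_2)$ falls into one of four classes:

1. It lies in no forest.
2. It lies in a discarded tree.
3. It contains a member of $\bigcup_j\mathcal J_j$ of length at least $|I|/8$.
4. It contains a $J$ with $|J|\ge|I|/16$ whose tile has a point with $s_1(Y_2)\ge3\delta_2$.

The first three classes have Carleson norm at most $T^C$ by the bounds above and Proposition 4. The fourth does by Lemma A.3. ∎

### A.5 Proof of Proposition 6

This step uses the link between residues and areas of level sets from [1]. Averaging a penalized logarithmic potential over rank-one perturbations also appears in [2].

Let $\mathcal E=\mathcal E_1(Y_2,\delta_2)$ and $\Gamma_3=\max(5,\|\mathcal E\|_*)$. Take $F_I$ from Lemma A.1 for the indicator of $\mathcal E$. Put $U=\bigcup_{I\in\mathcal E}Q_I$ and $\sigma=\delta_2/(T\Gamma_3)$. Over all families of matrices $(G_I)_{I\in\mathcal E}$, maximize
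$$\int_U\log\Big|\det\Big(Y_2+\sum_IF_IG_I\Big)\Big|\,dx\,dy-\sigma^{-2}\sum_I|I|^2\|G_I\|_F^2.$$
The objective is upper semicontinuous, is finite at zero, and tends to $-\infty$ at infinity. Let $Y_3=Y_2+\sum F_IG_I$ be a maximizer.

Fix $I\in\mathcal E$ and an entry $\gamma=(G_I)_{ab}$, and put $r=(Y_3^{-1})_{ba}$. Adding $\xi$ to this entry multiplies the determinant by $1+\xi F_Ir$. Maximality gives
$$g(\xi):=\int_U\log|1+\xi F_Ir|\le\sigma^{-2}|I|^2\big(2\operatorname{Re}(\bar\gamma\xi)+|\xi|^2\big).\tag{9}$$
Average over $|\xi|=\rho$. Jensen's formula gives
$$0\le\int_U\log_+(\rho|F_Ir|)\le\rho^2|I|^2/\sigma^2.$$
By (2), we have $|F_I|\ge c$ on $Q_I$. Taking $\rho=e/(c\lambda)$ yields, for every $\lambda>0$,
$$\operatorname{area}\{z\in Q_I:|r(z)|>\lambda\}\le\frac{C|I|^2}{\sigma^2\lambda^2},\qquad\text{and hence}\qquad\int_{Q_I}|r|\le\frac{C|I|^2}\sigma.\tag{10}$$
These bounds hold for every entry and every $I\in\mathcal E$.

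**Size of the perturbation.** The modulus of $p_I$ is constant on each tile up to an absolute factor, and $\int|p_I|^4\le C|I|^2$. So (10) gives
$$g(\xi)\le|\xi|\int_U|F_Ir|\le C|\xi||I|^2/\sigma.$$
Combine this with (9) and the nonnegativity of the circular means of $g$. Dividing by $\rho|I|^2$ and letting $\rho\to0$ gives
$$\int_0^{2\pi}\min\{C/\sigma,\ 2|\gamma|\sigma^{-2}\cos\phi\}\,d\phi\ge0.$$
The cosine has mean zero, so this forces $2|\gamma|\le C\sigma$. By Lemma A.1,
$$\|Y_3-Y_2\|_\infty\le Cm\sigma\Gamma_3\le\delta_2/2\le1/T.$$
The last inequality holds for the value of $\delta_2$ chosen in Appendix A.4.

**The poles.** If $\det Y_3(w)=0$, then $s_1(Y_2(w))<\delta_2$. So every tile containing $w$ belongs to $\mathcal E$, and the area bound in (10) holds on a neighborhood of $w$. Letting $\lambda\to\infty$ shows that each entry of $Y_3^{-1}$ has at most a simple pole at $w$, with residue of modulus at most $C\operatorname{Im}w/\sigma$. We may take $L=Cm/\sigma$.

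By (10), each tile of $\mathcal E$ also contains a point where $\|Y_3^{-1}\|\le Cm^2/\sigma$. There $|\det Y_3|\ge T^{-Cm}$, while $|\det Y_3|\le2^m$ everywhere. The Blaschke factor of any zero in the same tile has modulus at most $1-c$ at this point. The tile therefore contains at most $Cm\log T$ zeros, and we may take $\Gamma=Cm\Gamma_3\log T$. ∎

### A.6 Proof of Theorem 2

The Cayley transform identifies the Hardy spaces of the half-plane and the disc, and it preserves model spaces and normalized modes. We work in the disc, where the modes are $k_av$ with $k_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$.

Let $\widetilde{\mathcal K}$ be the kernel space of a simulating diagonal SSM with $N$ states, and let $k_{a_i}v_i$ be its modes. They are eigenvectors, with eigenvalues $\bar a_i$, of the backward shift $\mathcal Bf=(f-f(0))/z$ restricted to $\widetilde{\mathcal K}$. We prove the two bounds with separate examples.

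**Dependence on $m$.** Since $\kappa\ge1$, we may assume $m\ge2$. Take $\mathcal K=(\Theta H^2)^\perp$ with $\Theta=\Xi^\top$ from (1). We first show that
$$\|u\|\le C\big(|u_0|+\|\Xi(z)u\|\big)\qquad\text{for all }|z|<1.\tag{11}$$
Let $j_0$ be the first index with $|z|^{d_{j_0}}>1/4$, or $n$ if there is none. For $j<j_0$ we have $|b_j|\le1/2$. For $j>j_0$ we have $|z|^{d_j}>4^{-1/100}$, and so $|b_j|\ge0.9$. The identity $q_j+y_j=\sqrt2\,b_jq_{j-1}$ gives
$$|q_j|\le0.8|q_{j-1}|+|y_j|\quad(j<j_0),\qquad|q_{j-1}|\le0.8\big(|q_j|+|y_j|\big)\quad(j>j_0).$$
Iterate the first inequality forward from $q_0$ and the second backward from $q_n$. This gives $\|q\|\le C(|u_0|+|q_n|+\|y\|)$. Since $u_j=(q_j-y_j)/\sqrt2$, inequality (11) follows.

The distance from $k_av$ to $\mathcal K$ is $\|\Theta(a)^*v\|=\|\Xi(a)\bar v\|$. Every simulating mode is within $\varepsilon$ of $\mathcal K$. For $\varepsilon_0$ small, (11) therefore gives $|(v_i)_0|\ge c$ for all $i$.

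Next, regard the coordinate vectors $e_j$ as constant functions. For $0\le j<n$, the input $u=e_j$ produces $|q_j|^2\ge1/2$. At $z=0$, the next filter removes $15/16$ of this energy. Hence
$$\|P_{\mathcal K}e_j\|^2=1-\|\Xi(0)e_j\|^2\ge15/32,$$
and $\|P_{\widetilde{\mathcal K}}e_j\|\ge1/2$ for small $\varepsilon_0$. Now use Schur's inequality for eigenvalues and the identity $\|f\|^2-\|\mathcal Bf\|^2=\|f(0)\|^2$:
$$\sum_i(1-|a_i|^2)\ge N-\|\mathcal B\|_F^2=\sum_j\|P_{\widetilde{\mathcal K}}e_j\|^2\ge n/4.$$
It follows that
$$\sum_i|\langle e_0,k_{a_i}v_i\rangle|^2=\sum_i(1-|a_i|^2)|(v_i)_0|^2\ge cm.$$
The map $\alpha\mapsto\sum\alpha_ik_{a_i}v_i$ thus has norm at least $c\sqrt m$. Its smallest singular value is at most one, so $\kappa\ge c\sqrt m$.

**Dependence on $\varepsilon$.** This part is a version of the standard Jordan block example. Let $N=\lceil\log_2(1/\varepsilon)\rceil$, and let $\mathcal K$ consist of the polynomials of degree less than $N$ times $e_0$.

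For $|a|\le1/2$, the mode $k_ae_0$ is within $2^{-N}\le\varepsilon$ of $\mathcal K$, and so within $2\varepsilon$ of $\widetilde{\mathcal K}$. Its projection $f$ onto $\widetilde{\mathcal K}$ satisfies $\|f\|\ge1/2$ and $\|(\mathcal B-\bar a)f\|\le4\varepsilon$. By the Bauer–Fike theorem, $a$ is within $8\varepsilon\kappa$ of some $a_i$.

So $N$ discs of radius $8\varepsilon\kappa$ cover a disc of radius $1/2$. Comparing areas gives $\kappa\ge1/(16\varepsilon\sqrt N)$. ∎
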